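# A Short Proof that Simple Domino Parity Inequalities Can Be Separated Quickly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Letchford and Lodi showed that, for a point in the subtour polytope, simple domino parity inequalities can be separated in $O(n^2m^2\log\frac{n^2}{m})$ time. Here $n$ and $m$ count the vertices and edges of the support graph. Their argument rests on two structure theorems, one for light teeth and one for heavy teeth.

We give a short proof that needs neither theorem. One elementary routine for listing cuts handles both kinds of teeth. For a point in the subtour polytope, the resulting algorithm makes $O(m)$ maximum flow computations in graphs of size $O(m)$. It runs in $O(m^3)$ time, which is within the earlier bound for all $n$ and $m$.

## 1 Introduction

The symmetric traveling salesman problem asks for a cheapest Hamiltonian cycle on a set $V$ of $n\ge3$ vertices. Write $E(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $E(S:T)$ for the edges between disjoint sets $S$ and $T$. For a vector $x$ indexed by the edges, put $x(F)=\sum_{e\in F}x_e$ and $x(S:T)=x(E(S:T))$. The *subtour polytope* consists of the vectors $x\ge0$ with

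$$x(\delta(i))=2\quad(i\in V),\qquad\qquad x(E(S))\le|S|-1\quad(\emptyset\ne S\subsetneq V).$$

The degree equations give $x(\delta(S))=2|S|-2x(E(S))$, so the subtour constraint for $S$ can be read as $x(\delta(S))\ge2$.

To *separate* a class of inequalities is to find a member violated by a given point, or to determine that there is none. Comb inequalities have received particular attention. Polynomial algorithms were found for 2-matching inequalities [14], then for combs with a fixed number of teeth [4], and then, in planar support graphs, for maximally violated combs [8] and for domino parity inequalities [10]. A recent preprint gives an NP-hardness proof for general comb separation [6]. This paper concerns a class that contains the simple combs and is tractable in every support graph.

### 1.1 Simple Domino Parity Inequalities

Fix a point $x$ in the subtour polytope. A *tooth* $(i,S)$ has a *root* $i\in V$ and a *body* $S$ with $\emptyset\ne S\subsetneq V-i$. (These are the simple teeth of [1]; we use no others.) Adding the subtour constraints for $S$ and $S+i$ gives the *tooth inequality*

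$$2x(E(S))+x(i:S)\le2|S|-1 .$$

Its slack at $x$ is denoted $s(i,S)$, and is nonnegative. The tooth is *light* if $s(i,S)<\frac12$, and *heavy* if $\frac12\le s(i,S)<1$.

A *derivation* $K$ consists of a *handle* $H\subseteq V$ and teeth $(i_1,S_1),\dots,(i_t,S_t)$, where $t\ge0$. It is *odd* or *even* according to $t$, and *light* if all its teeth are light. Add up its tooth inequalities and the degree equations of the vertices in $H$. The edges with an odd coefficient form the symmetric difference

$$F(K)=\delta(H)\,\triangle\,E(i_1:S_1)\,\triangle\cdots\triangle\,E(i_t:S_t).$$

Now add $-x_e\le0$ for each $e\in F(K)$. All coefficients become even, the right-hand side has the parity of $t$, and the slack is the *weight*

$$w(K)=x(F(K))+\sum_{k=1}^t s(i_k,S_k).$$

The *simple domino parity (DP) inequalities* are obtained from odd derivations by halving this sum and rounding the right-hand side down. Such an inequality is violated exactly when $w(K)<1$. We therefore call $K$ *violated* if it is odd and $w(K)<1$. Repeated teeth are allowed. This is harmless, since cancelling two equal teeth preserves the parity and does not increase the weight.

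Edges with $x_e=0$ do not affect weights. From now on, edge sets are taken in the support graph $G=(V,E)$ of $x$, weighted by $x$. It has $m$ edges, where $n\le m<n^2/2$.

### 1.2 Our results

Letchford and Lodi [11] gave an algorithm with running time $O(n^3m^3\log n)$. The main result of the extended abstract [1], its Theorem 3.10, is that simple DP inequalities can be separated in $O(n^2m^2\log\frac{n^2}{m})$ time; see Fleischer, Letchford and Lodi [7] for the journal treatment. We know of no later simplification. The proof in [1] has three main ingredients:

- the enumeration of all cuts of weight less than 3, together with a quadratic bound on their number;
- an uncrossing of light teeth with different roots, which leaves $O(n)$ of them;
- a cyclic ordering theorem for heavy teeth, derived from Tucker's characterization of the consecutive ones property.

We prove the result, with the bound $O(m^3)$, without any of these (Theorem 2.7). The idea is not to enumerate the heavy teeth. Teeth with root $i$ are cuts of $G-i$, so we glue $G-i$ itself into the graph that represents the light teeth. Cuts of weight less than 2 that split the neighbors of $i$ then describe derivations of weight less than 1, which may be odd or even. A listing routine either finds four disjoint sets defining such cuts, or finds one such cut for every way in which they split the neighbors of $i$. If no light derivation is violated, a short parity argument finishes either case.

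The graph for light teeth comes from [3, 11, 1]. Lemmas 2.1 and 2.2 and Corollary 2.3 are also essentially in [11, 1]. We prove all of these here. The only results used without proof are the following general subroutines.

- **Maximum flow** [13]. In a graph with $p$ nodes and $q$ edges, a maximum flow can be found in $O(pq)$ time.
- **Minimum odd cut** [14]. Given nonnegative edge weights and a nonempty node set $T$ of even size, a minimum weight cut $\delta(U)$ with $|U\cap T|$ odd can be found with $|T|-1$ maximum flow computations.

The flow algorithm of [13] saves only a logarithm. The $O(pq\log\frac{p^2}{q})$ algorithm of Goldberg and Tarjan [9] gives $O(m^3\log n)$, which already meets the bound of [1] when $m\le n^2/\log n$. The Appendix, which Theorem 2.7 does not use, adds a pruning rule that gives $O(nm^2\log\frac{n^2}{m})$ with [9] for every $m$.

## 2 Separation of Simple DP Inequalities

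### 2.1 Structure of Simple Teeth

Let $N(i)$ be the set of neighbors of $i$ in $G$. For a tooth $(i,S)$, put $\bar S=V-i-S$ and call $S\cap N(i)$ its *trace*. A tooth affects $F(K)$ only through its root and trace.

**Lemma 2.1** *Every tooth satisfies $s(i,S)=x(S:\bar S)-1$ and $s(i,S)\ge1-x(i:S)$.*

*Proof.* By the degree equations, $s(i,S)=x(\delta(S))-x(i:S)-1$. Now use $x(\delta(S))=x(S:\bar S)+x(i:S)$ and $x(\delta(S))\ge2$. ∎

In particular $s(i,S)=s(i,\bar S)$. To *flip* a tooth $(i,S)$ of a derivation is to replace it by $(i,\bar S)$ and to replace $H$ by $H\triangle\{i\}$. This changes neither $F(K)$ nor $w(K)$.

**Lemma 2.2** *If $s(i,S)+s(i,T)<1$, then one of $S\cap T$, $S\cap\bar T$, $\bar S\cap T$, $\bar S\cap\bar T$ is empty.*

*Proof.* Otherwise, add the constraints $x(\delta(Q))\ge2$ for these four sets $Q$. Each edge at $i$ is counted once. Any other edge that appears is counted twice, and lies in $E(S:\bar S)$ or $E(T:\bar T)$. Thus

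$$8\le2+2x(S:\bar S)+2x(T:\bar T)=6+2s(i,S)+2s(i,T)<8,$$

a contradiction. ∎

**Corollary 2.3** *In a violated derivation with the fewest teeth, the roots are distinct.*

*Proof.* Suppose $(i,S)$ and $(i,T)$ both occur. Their slacks sum to less than 1, so after flips we may assume $S\cap T=\emptyset$. Delete both teeth and replace $H$ by $H\triangle\{i\}$. The set $F(K)$ changes only on $\delta(i)\setminus E(i:S\cup T)$. By Lemma 2.1 these edges have weight $2-x(i:S)-x(i:T)\le s(i,S)+s(i,T)$. So the new derivation is violated and has fewer teeth. ∎

Our main tool applies to any graph $\Gamma$ with nonnegative edge weights, any set $D$ of at least two nodes (the *terminals*), and any threshold $\theta$. For a node set $U$, let $c(U)$ be the weight of $\delta(U)$, and call $U\cap D$ the *trace* of $U$. Call $U$ *cheap* if $c(U)<\theta$ and its trace is neither $\emptyset$ nor $D$. The next theorem is proved in Section 3.

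**Theorem 2.4** *There is a routine* List$(\Gamma,D,\theta)$ *that makes $O(|D|)$ maximum flow computations in graphs no larger than $\Gamma$, and returns one of the following:*

*(a) four pairwise disjoint cheap sets;*

*(b) for every trace of a cheap set, one set with that trace and with minimum cut weight.*

Its first application is to light teeth.

**Corollary 2.5** *With $O(|N(i)|)$ maximum flow computations, one can find a set $L_i$ of light teeth with root $i$ that has two properties. The traces of its members are distinct and laminar (any two are disjoint or nested). In any derivation, a light tooth with root $i$ can be exchanged for a member of $L_i$, possibly after a flip, without increasing the weight.*

*Proof.* Run List$(G-i,N(i),\frac32)$. By Lemma 2.1, a light tooth has $x(i:S)>\frac12$ and $x(i:\bar S)>\frac12$, and the cheap sets are exactly the bodies of light teeth with root $i$. Since $x(\delta(i))=2$, outcome (a) is impossible.

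Fix $r\in N(i)$, and let $L_i$ consist of the teeth given by the returned bodies that avoid $r$. Any two of these bodies are disjoint or nested by Lemma 2.2, because their complements share $r$. Any light tooth with root $i$ avoids $r$ after at most one flip. It then has the same trace as a member of $L_i$, and at least as much slack. ∎

### 2.2 Witness Graphs

For each vertex $i$, build a tree whose nodes are the traces of $L_i$ together with a *top node* $N(i)$. Join the trace of each $(i,S)\in L_i$ to the smallest node properly containing it. This edge has *label* $(i,S)$ and weight $s(i,S)$.

The *witness graph* $W$ consists of disjoint copies of these $n$ trees and one *link* for each edge $ij\in E$. The link has weight $x_{ij}$. It joins the smallest node of tree $i$ containing $j$ to the smallest node of tree $j$ containing $i$.

A node set $U$ of $W$ defines a derivation $K(U)$. Its handle consists of the vertices whose top nodes lie in $U$. Its teeth are the labels of the tree edges in $\delta(U)$. Every choice of a handle and a set of labels arises in this way, as one sees by deciding membership in $U$ from the top of each tree downward.

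The graph $W_i$ is obtained from $W$ by replacing tree $i$ with a weighted copy of $G-i$. For each $j\in N(i)$, the end of link $ij$ that lay in tree $i$ moves to the copy of $j$. These copies are the terminals of $W_i$, and we again denote them by $N(i)$.

Let $U$ be a node set of $W_i$ that meets the copy of $G-i$ in a set $S$ with $\emptyset\ne S\ne V-i$. Define $K(U)$ from the remaining trees as before, and add the tooth $(i,S)$. The vertex $i$ is not in its handle.

A laminar family of nonempty subsets of $N(i)$ has fewer than $2|N(i)|$ members. Hence $W$ and each $W_i$ have $O(m)$ nodes and edges.

**Lemma 2.6** *In $W$ we have $c(U)=w(K(U))$. In $W_i$ we have $c(U)=1+w(K(U))$ whenever $K(U)$ is defined.*

*Proof.* Consider a link $jk$, and walk from the top of tree $j$ to the end of the link in that tree. The labels on this path are exactly the teeth of $L_j$ whose bodies contain $k$. So this end lies in $U$ if and only if

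$$|H\cap\{j\}|+\#\{\text{teeth }(j,T)\text{ of }K(U)\text{ with }k\in T\}$$

is odd, where $H$ is the handle of $K(U)$. In $W_i$ the same rule holds for $j=i$ by construction. Applying the rule at both ends shows that the link is cut exactly when $jk\in F(K(U))$.

The links therefore contribute $x(F(K(U)))$, and the cut tree edges contribute the slacks of their labels. In $W_i$, the copy of $G-i$ contributes a further $x(S:\bar S)=1+s(i,S)$. ∎

### 2.3 The Separation Algorithm

The number of tree edges of $W$ in $\delta(U)$ has the parity of $|U\cap T|$, where $T$ is the set of nodes incident with an odd number of tree edges. Step 2 below is therefore a minimum odd cut problem. It is skipped if $W$ has no tree edges.

> **Separate**$(G,x)$
>
> 1. Compute $L_i$ for every $i\in V$, and build $W$.
> 2. Minimize $c(U)$ in $W$ subject to $K(U)$ being odd. If $c(U)<1$, return $K(U)$.
> 3. For each $i\in V$, run List$(W_i,N(i),2)$. If $K(U)$ is odd for one of the sets $U$ it produces, return $K(U)$.
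> 4. Report that no simple DP inequality is violated.

Figure 1: The separation algorithm.

The main theorem is proved in Section 4.

**Theorem 2.7** *For every point $x$ in the subtour polytope,* Separate *finds a violated simple DP inequality or correctly reports that there is none. It makes $O(m)$ maximum flow computations in graphs with $O(m)$ nodes and edges. Its running time is $O(m^3)$, and hence $O(n^2m^2\log\frac{n^2}{m})$.*

## 3 Proof of Theorem 2.4

The proof has two steps. We first find a small set of terminals that meets every cheap set. We then use it to divide the traces into a few chains. Both steps rely on the posimodular inequality

$$c(U\setminus U')+c(U'\setminus U)\le c(U)+c(U'),\tag{1}$$

which holds because no edge contributes more to the left side than to the right.

For nonempty $P,Q\subseteq D$, the query Cut$(P,Q)$ minimizes $c(U)$ subject to $P\subseteq U$ and $U\cap Q=\emptyset$, and returns an inclusionwise minimal minimizer. This takes one maximum flow computation: shrink $P$ to a source and $Q$ to a sink, and take the nodes reachable from the source in the residual graph. The query *succeeds* if $c(U)<\theta$, in which case $U$ is cheap. Otherwise it *fails*. It also fails if $P\cap Q\ne\emptyset$.

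The first step combines the greedy deletion rule from source location (see [2]) with the well-known disjointness of minimal isolating cuts (see [12]).

**Lemma 3.1** *With at most $2|D|$ queries, one can find either four pairwise disjoint cheap sets, or a nonempty set $Z$ of at most three terminals that meets every cheap set.*

*Proof.* Start with $Z=D$ and examine each terminal $z$ once. Delete $z$ from $Z$ if $Z\ne\{z\}$ and Cut$(\{z\},Z-z)$ fails. When $z$ is deleted, no cheap set meets $Z$ in $z$ alone. So $Z$ always meets every cheap set.

Suppose $|Z|\ge4$ at the end. For $z\in Z$, let $U_z$ be the answer to Cut$(\{z\},Z-z)$. This set is cheap, because the query succeeded when $z$ was examined and $Z$ has only shrunk since. For distinct $y,z\in Z$, the sets $U_y\setminus U_z$ and $U_z\setminus U_y$ are feasible for the queries of $y$ and $z$ respectively. By (1), both are minimizers. Minimality now gives $U_y\cap U_z=\emptyset$. ∎

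In the first case we return outcome (a), so assume we have $Z$. The complement of a cheap set is cheap. Hence each cheap set meets $Z$ in a nonempty proper subset $P$, and there are at most six choices for $P$. Let $\mathcal C_P$ be the family of traces of cheap sets $U$ with $U\cap Z=P$.

**Lemma 3.2** *The family $\mathcal C_P$ is a chain. With at most $4|D|$ queries one can find, for each of its members, a set of minimum cut weight with that trace.*

*Proof.* Suppose cheap sets $U,U'$ with $U\cap Z=U'\cap Z$ have incomparable traces. Then $U\setminus U'$ and $U'\setminus U$ both contain terminals and both avoid $Z$. By (1) one of them is cheap, a contradiction.

So $\mathcal C_P$ is a chain $A_1\subsetneq\dots\subsetneq A_k$, with $0\le k<|D|$. Put $A_0=\emptyset$ and $A_{k+1}=D$, and call the nonempty sets $A_{t+1}\setminus A_t$ *layers*.

Start with $Y=D$ and an empty list. While $Y$ contains distinct terminals $u,v$ that no listed set separates, make the two queries

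$$\text{Cut}(P+u,\ (Z\setminus P)+v),\qquad\text{Cut}(P+v,\ (Z\setminus P)+u).$$

If either succeeds, list the answer of one successful query. Its trace is a new member of $\mathcal C_P$, and it has minimum cut weight among the sets with that trace. If both fail, then $u$ and $v$ lie in the same layer, and we delete $v$ from $Y$.

Each round lists a new trace or deletes a terminal, so there are at most $2|D|$ rounds. The set $Y$ always meets every layer. At the end, for $1\le t\le k$, choose members of $Y$ in $A_t\setminus A_{t-1}$ and in $A_{t+1}\setminus A_t$. Some listed set separates them, and its trace can only be $A_t$. ∎

Applying Lemma 3.2 to each $P$ gives outcome (b). The bookkeeping takes linear time per query, since two terminals are unseparated exactly when they lie in equally many listed sets of the chain. This proves Theorem 2.4. ∎

## 4 Proof of Theorem 2.7

**Correctness.** By Lemma 2.6, any derivation returned is violated. If some light derivation is violated, exchange its teeth as in Corollary 2.5 and cancel repeated teeth in pairs. The result is a violated derivation of the form $K(U)$ in $W$, so step 2 succeeds. We may therefore assume that

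$$\text{every light derivation of weight less than 1 is even.}\tag{2}$$

Suppose a violated derivation $K$ exists. By Corollary 2.3 we may take its roots to be distinct. By (2) it has a heavy tooth $(i,S)$, and since $w(K)<1$ its other teeth are light. Exchange these for members of the sets $L_j$, $j\ne i$. Flip $(i,S)$ if necessary so that $i$ is outside the handle.

Now $K=K(U)$ for a node set $U$ of $W_i$, and $c(U)<2$ by Lemma 2.6. Lemma 2.1 gives $x(i:S)>0$ and $x(i:\bar S)>0$, so $U$ is cheap.

Each set produced by List$(W_i,N(i),2)$ defines a derivation $K'$ with $w(K')<1$. It has one tooth $(i,S')$ with root $i$, and all its other teeth are light. We show that one of these derivations is odd.

*Outcome (a).* The four bodies $S'$ are disjoint and $x(\delta(i))=2$, so one of them has $x(i:S')\le\frac12$. For this body, Lemma 2.1 gives

$$s(i,S')\ge\tfrac12\ge x(i:S').$$

Deleting $(i,S')$ from $K'$ saves $s(i,S')$ and increases $x(F(K'))$ by at most $x(i:S')$. What remains is a light derivation of weight less than 1. It is even by (2), so $K'$ is odd.

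*Outcome (b).* Take $K'$ so that $(i,S')$ has the same trace as $(i,S)$. Then $s(i,S')\ge\frac12$, since otherwise substituting $(i,S')$ for $(i,S)$ in $K$ would contradict (2).

Form a derivation $K''$ whose handle is the symmetric difference of the handles of $K$ and $K'$. Give it all the teeth of $K$ and of $K'$, counted with multiplicity, except $(i,S)$ and $(i,S')$. As $E(i:S)=E(i:S')$, we have $F(K'')=F(K)\triangle F(K')$. Therefore

$$w(K'')\le\big(w(K)-s(i,S)\big)+\big(w(K')-s(i,S')\big)<\tfrac12+\tfrac12=1 .$$

Since $K''$ is light, it is even by (2). So $K'$ has the same parity as $K$, and is odd.

In both cases step 3 returns a violated derivation.

**Running time.** Steps 1 and 3 each make $O(\sum_i|N(i)|)=O(m)$ maximum flow computations. Step 2 makes $O(m)$ by [14]. All the graphs have $O(m)$ nodes and edges, so each computation takes $O(m^2)$ time by [13]. Building the graphs, checking parities and writing out the inequality take $O(n^2m)$ time. As $n\le m<n^2/2$, the total is $O(m^3)$, which is $O(n^2m^2\log\frac{n^2}{m})$. ∎

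## Appendix

This optional refinement improves the bound of [1] by a factor of $n$, using only the flow algorithm of [9]. It also recovers the $O(n)$ bound on light teeth in Theorem 3.6 of [1]. The exchange below is a form of Lemma 4.3 of [1], and the count uses random sampling in the manner of [5].

For two teeth with root $i$, put

$$\Delta_i(S,S^*)=s(i,S^*)+x(i:S\triangle S^*)-s(i,S).$$

Call $(i,S)\in L_i$ *redundant* if $\Delta_i(S,S^*)\le0$ for some tooth $(i,S^*)$ with a different trace. Such a tooth has strictly smaller slack, so it is light. Substituting it for $(i,S)$ does not increase the weight of a derivation.

Alternating these substitutions with the exchanges of Corollary 2.5 must terminate, as the slack keeps falling. So that corollary remains true when all redundant teeth are deleted. They can be recognized from the lists computed in its proof, in $O(\sum_i|N(i)|^3)=O(n^2m)$ time.

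**Proposition A.1** *For $x$ in the subtour polytope, at most $64n$ teeth remain after this deletion. With the deletion added to step 1 and flows computed by [9],* Separate *runs in $O(nm^2\log\frac{n^2}{m})$ time.*

*Proof.* Call $S$ and $\bar S$ the *sides* of $(i,S)$, and let $g(S)=|S|(n-1-|S|)$. For the count, give each remaining tooth a body that minimizes $g$ among those with the same trace and slack. Then, for either side $S$ and any tooth $(i,S^*)$,

$$\Delta_i(S,S^*)\ge0,\quad\text{with equality only if }g(S^*)\ge g(S).\tag{3}$$

Take two remaining teeth with roots $i\ne j$. Let $S$ be the side of the first that avoids $j$, and $T$ the side of the second that avoids $i$. We claim that $S$ and $T$ are disjoint or nested.

Suppose not. The identity $s(i,S)=x(\delta(S+i))+x(i:S)-3$ gives

$$\Delta_i(S,S\setminus T)=x(\delta((S\setminus T)+i))-x(\delta(S+i)),$$

and symmetrically for $\Delta_j(T,T\setminus S)$. By (1) applied to $S+i$ and $T+j$, these two numbers have sum at most 0. By (3), both are 0. But

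$$g(S)+g(T)-g(S\setminus T)-g(T\setminus S)=2|S\cap T|\,(n-1-|S\cup T|)>0,$$

which contradicts (3). This proves the claim.

Say that a vertex *blocks* a light tooth $(j,T)$ if the edges of $E(T:\bar T)$ at that vertex weigh more than $\frac12$. Since $x(T:\bar T)<\frac32$, each side contains at most two blockers. If $S\subseteq T$ above, then $x(i:T)\ge x(i:S)>\frac12$, so $i$ blocks $(j,T)$.

Select each vertex independently with probability $\frac12$. Keep a tooth if its root is selected and none of its blockers is. Each tooth is kept with probability at least $\frac1{32}$. For kept teeth with different roots, the sides $S$ and $T$ above must be disjoint.

Represent each kept tooth by a side of minimum size. These sets are distinct and laminar:

- For equal roots, apply Lemma 2.2. Two such sides can cover $V-i$ only if they are the two sides of one tooth.
- For different roots, $|S|+|T|\le n-2$, so the representatives cannot be $\bar S$ and $\bar T$ together. The other three cases are covered by $S\cap T=\emptyset$, $S\subsetneq\bar T$ and $T\subsetneq\bar S$.

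Thus at most $2n$ teeth are kept, and taking expectations gives the bound $64n$.

The graphs $W$ and $W_i$ now have $O(n)$ nodes and $O(m)$ edges. Each of the $O(m)$ flow computations therefore takes $O(nm\log\frac{n^2}{m})$ time. ∎
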